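# A Short Proof of the Asymptotic Optimality of Greedy Sampling in Bayesian Quickest Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Bayesian quickest change detection when each observation uses up a sampling right, and rights arrive at random and are kept in a finite store. Geng, Bayraktar and Lai showed that sampling whenever possible, and stopping when the posterior probability of a change crosses a threshold, is first order asymptotically optimal as the false alarm probability vanishes. We give a short, self-contained proof of this theorem. The lower and the upper bound on the delay both follow from one formula for the posterior, Wald's identity, and an estimate of the mean number of samples taken by a stopping time. No law of large numbers, ergodic theorem or general change detection theory is used. The bounds are non-asymptotic, and the two quick convergence assumptions of the original theorem are not needed. Under a second moment condition, a separate argument shows that the scheme is within an additive constant of optimal.

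**Index Terms:** Bayesian quickest change-point detection, greedy sampling, sampling right constraint, Wald's identity.

## I. Introduction

In quickest change-point detection, an observer watches a random sequence whose density switches from $f_0$ to $f_1$ at an unknown time $\Lambda$, and tries to raise an alarm soon afterwards. In Shiryaev's Bayesian formulation [1], $\Lambda$ is geometric with parameter $\rho$, and the average delay is minimized among rules whose false alarm probability is at most $\alpha$. Tartakovsky and Veeravalli [2] developed the asymptotic theory of this problem as $\alpha\to0$.

A sensor that runs on harvested energy may be unable to observe in every time slot. Geng, Bayraktar and Lai [3] modeled this by a stochastic sampling right constraint. Since the exact solution is complicated, they proposed greedy sampling combined with a posterior threshold. Their main result [3, Theorems 5 and 6] has two parts. First, no scheme has an average delay below

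$$
\frac{|\log\alpha|}{\tilde p\,D(f_1\|f_0)+|\log(1-\rho)|}\,(1+o(1)),
$$

where $\tilde p$ is the long-run sampling frequency of the greedy strategy. Second, the proposed scheme attains this value under two quick convergence assumptions.

The proof in [3] rests on the almost sure behavior of the log likelihood ratio. It uses the ergodic behavior of the stored rights and an almost sure growth bound under arbitrary adaptive sampling, both adapted from [4]. The lower bound is then imported from the general theorem [2, Theorem 1]. The upper bound is obtained from last exit times, whose integrability is assumed, and from a separate estimate of the pre-change observations.

In this paper, we prove both parts using only expectations at stopping times. The posterior distribution of $\Lambda$ has an explicit exponential form. Jensen's inequality applied to it gives the lower bound, and the fact that a probability is at most one gives the upper bound. Pre-change observations never have to be estimated. The constraint enters only through the mean number of samples taken before stopping. The dynamic programming results and the fixed-budget problem of [3] are neither used nor treated here.

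Several ingredients come from earlier work. Combining Jensen's inequality with Wald's identity is Wald's method for bounding the sample size of a sequential test [5]. The closest recent argument is that of Lo and Bloch [6]. For covert Bayesian detection over a discrete channel, they prove a non-asymptotic converse that separates the contribution of the prior from that of the post-change samples. The first step of our lower bound is an inequality of the same kind, and we do not claim it as new. Bounding the Shiryaev statistic from below by one of its terms is standard, see [2], and truncating increments is the usual device in the elementary renewal theorem. The pathwise fact that no strategy outsamples the greedy one by more than the capacity is used in [4, Appendix C]. What we add is a two-sided version of that fact at stopping times, and an arrangement in which these elementary tools prove the whole theorem. All the lemmas we need are proved below.

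Other related papers fall into two groups. In the Bayesian setup, [7] studies observation control under a constraint on the mean number of pre-change samples, and [8] studies controls that also influence the change-point. For energy harvesting sensors, [4] and [9] treat non-Bayesian formulations, and [10] gives a Bayesian asymptotic analysis. We have not been able to consult the text of [10], and we make no priority claim for the additive refinement in Theorem 3.

Section II sets up the model. Section III states the lemmas and theorems, and Section IV concludes. The proof of the theorem of [3] occupies Appendices A–D. Appendix E proves the refinement.

## II. Model

The change-point $\Lambda$ has the distribution $a_\lambda=P(\Lambda=\lambda)$ given by

$$
a_0=\pi,\qquad a_\lambda=(1-\pi)\rho(1-\rho)^{\lambda-1},\quad \lambda\ge1, \tag{1}
$$

where $0\le\pi<1$ and $0<\rho<1$. Given $\Lambda$, the variables $X_1,X_2,\ldots$ are independent, with density $f_0$ for $k<\Lambda$ and $f_1$ for $k\ge\Lambda$. With $d=|\log(1-\rho)|$, we have

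$$
P(\Lambda>n)=(1-\pi)e^{-nd},\qquad \mathbb E[\Lambda]\le \frac1\rho,\qquad
H\triangleq\mathbb E\Big[\log\frac1{a_\Lambda}\Big]\le\log\frac2\rho+\frac d\rho .
$$

Let $l=\log(f_1/f_0)$. As is implicit in [3], the divergence $D=D(f_1\|f_0)=\int f_1 l$ is finite. Hence $f_1=0$ almost everywhere on $\{f_0=0\}$. Also $\int f_1|l|<\infty$, because $f_1l^-\le f_0$.

In slot $k$ the observer receives $\nu_k\in\{0,1,2,\ldots\}$ sampling rights. The $\nu_k$ are i.i.d. with $p_i=P(\nu_k=i)$, and are independent of $\Lambda$ and $\{X_k\}$. She then chooses $\mu_k\in\{0,1\}$ as a function of $\nu_1,\ldots,\nu_k$ and $Z_1,\ldots,Z_{k-1}$. She observes $Z_k=X_k$ if $\mu_k=1$, and the empty symbol $Z_k=\phi$ otherwise. Her stock of rights follows

$$
N_k=\min\{C,\;N_{k-1}+\nu_k-\mu_k\},\qquad N_0\in\{0,\ldots,C\},
$$

where the capacity $C$ is finite. The set $\mathcal U$ of admissible strategies consists of those $\mu$ that keep $N_k\ge0$ for all $k$. We use the conventions $l(\phi)=0$, $\mu_0=0$ and $Z_0=\phi$, and empty sums are zero.

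Let $\mathcal F_n=\sigma(\nu_1,Z_1,\ldots,\nu_n,Z_n)$, let $\mathcal T$ be the set of its stopping times, and let $\pi_n=P(\Lambda\le n\mid\mathcal F_n)$. The average detection delay and the probability of false alarm are

$$
\mathrm{ADD}(\tau,\mu)=\mathbb E[(\tau-\Lambda)^+],\qquad \mathrm{PFA}(\tau,\mu)=P(\tau<\Lambda).
$$

The problem is to minimize ADD over $\mu\in\mathcal U$ and $\tau\in\mathcal T$ subject to $\mathrm{PFA}\le\alpha$. For almost surely finite $\tau$ we have $\mathrm{PFA}=\mathbb E[1-\pi_\tau]$. Moreover,

$$
\mathbb E[\tau]-1/\rho\le \mathrm{ADD}(\tau,\mu)\le\mathbb E[\tau], \tag{2}
$$

so it is enough to estimate $\mathbb E[\tau]$.

**Remark 1.** Our stopping times may depend on the arrivals, which only strengthens the lower bound. In [3], the event $\{\Lambda=0\}$ is listed among the generators of the filtration, but the posterior starts from $\pi_0=\pi$, so the event is treated as unobserved. We also treat it as unobserved. If it were revealed, one would stop at once on it and face the case $\pi=0$ otherwise.

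## III. Problems with the Stochastic Sampling Right Constraint

The scheme proposed in [3] is

$$
\tilde\mu_k^*=\min\{1,\;N_{k-1}+\nu_k\},\qquad \tilde\tau^*=\inf\{n\ge0:\pi_n\ge1-\alpha\}.
$$

Under $\tilde\mu^*$, the stock is a Markov chain on $\{0,\ldots,C\}$, so it has a stationary distribution $\tilde w$. Started from $\tilde w$, the greedy observer samples in each slot with probability

$$
\tilde p=1-p_0\tilde w_0 .
$$

Lemma 1 below shows that $\tilde p$ is the long-run mean sampling frequency from every initial stock. It is therefore independent of the choice of $\tilde w$, and is the constant of [3]. Throughout, $0<\alpha<1-\pi$ and

$$
q=\tilde pD+d,\qquad b=\log\frac{1-\pi}{\alpha}=|\log\alpha|+O(1).
$$

### A. Supporting Lemmas

Let $M_n=\sum_{k=1}^n\mu_k$ count all samples up to time $n$, and let $\hat M_n=\sum_{k=\Lambda}^n\mu_k$ count the post-change ones. Then

$$
M_n-\Lambda\le\hat M_n\le M_n. \tag{3}
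$$

The first lemma contains everything we need about the constraint.

**Lemma 1.** *If $\mu\in\mathcal U$, $\tau\in\mathcal T$ and $\mathbb E[\tau]<\infty$, then*

$$
\mathbb E[M_\tau]\le\tilde p\,\mathbb E[\tau]+2C .
$$

*If $\mu=\tilde\mu^*$, then also $\mathbb E[M_\tau]\ge\tilde p\,\mathbb E[\tau]-2C$.*

*Proof:* See Appendix A.

The second lemma records Bayes' rule and Wald's identity under adaptive sampling. Define

$$
S_n^\lambda=nd+\sum_{k=\lambda}^n l(Z_k),\qquad S_n=S_n^\Lambda .
$$

The process $S_n$ uses the true change-point and serves only in the analysis. It is almost surely finite, since it involves only post-change samples.

**Lemma 2.** *Let $\mu\in\mathcal U$. For all $n,\lambda\ge0$,*

$$
P(\Lambda=\lambda\mid\mathcal F_n)=\frac{1-\pi_n}{1-\pi}\;a_\lambda\,e^{S_n^\lambda}. \tag{4}
$$

*If $\tau\in\mathcal T$, $\mathbb E[\tau]<\infty$, $\int f_1|g|<\infty$ and $g(\phi)=0$, then the sum below is integrable and*

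$$
\mathbb E\Big[\sum_{k=\Lambda}^{\tau}g(Z_k)\Big]=\mathbb E[\hat M_\tau]\int f_1g . \tag{5}
$$

*Proof:* See Appendix B.

Summing (4) over $\lambda$ shows that $\pi_n$ is a function of $Z_1,\ldots,Z_n$ alone. Thus $\tilde\tau^*$ is the same rule as in [3].

### B. Asymptotically Optimal Solution

We begin with the bound that applies to every scheme.

**Theorem 1.** *For every $\mu\in\mathcal U$ and $\tau\in\mathcal T$ with $\mathrm{PFA}(\tau,\mu)\le\alpha$,*

$$
\mathrm{ADD}(\tau,\mu)\ge\frac{b-2CD}{q}-\frac1\rho .
$$

*Proof:* See Appendix C.

For the matching bound, put $D_K=\int f_1\min\{l,K\}$ for $K\ge0$. Then $D_K\uparrow D$ as $K\to\infty$. In particular $D_K\ge0$ for large $K$. (If $D=0$, then $f_1=f_0$ almost everywhere and every $D_K$ is zero.)

**Theorem 2.** *The pair $(\tilde\tau^*,\tilde\mu^*)$ has $\mathrm{PFA}\le\alpha$. For every $K\ge0$ with $D_K\ge0$,*

$$
\mathrm{ADD}(\tilde\tau^*,\tilde\mu^*)\le\mathbb E[\tilde\tau^*]\le\frac{b+H+d+K+(2C+1/\rho)D}{\tilde pD_K+d}. \tag{6}
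$$

*Consequently the pair is first order asymptotically optimal, and as $\alpha\to0$,*

$$
\mathrm{ADD}(\tilde\tau^*,\tilde\mu^*)=\frac{|\log\alpha|}{\tilde p\,D(f_1\|f_0)+|\log(1-\rho)|}\,(1+o(1)). \tag{7}
$$

*Proof:* See Appendix D.

**Remark 2.** Theorems 1 and 2 contain Theorems 5 and 6 of [3]. The latter assumes that the last time at which the normalized log likelihood ratio is more than $\varepsilon$ away from $\tilde pD$ has finite mean, both for each change-point and on average over the prior. This is a real restriction: when $p_0=0$, every slot is sampled, and the assumption forces $\int f_1l^2<\infty$ by Erdős's converse to the Hsu–Robbins theorem [11]. Here $D<\infty$ suffices. We also need neither $D(f_0\|f_1)<\infty$ nor irreducibility of the stock chain.

**Remark 3.** The term $nd$ in $S_n$ runs from time zero, while the likelihood ratios run from $\Lambda$. With this choice, $\mathbb E[e^{-S_\tau}]$ is bounded directly by a multiple of the false alarm probability. It also lets us avoid conditioning on $\{\tau\ge\Lambda\}$ or on the stock at the change-point.

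### C. Higher Order Asymptotic Optimality

The conclusion of [3] raises the problem of finding schemes that are optimal to higher order. The error in Theorem 1 is already bounded, so only the overshoot of the greedy scheme remains to be controlled. The next result does this. It is not needed for Theorems 1 and 2.

**Theorem 3.** *If $\int f_1(l^+)^2<\infty$, then as $\alpha\to0$,*

$$
\mathrm{ADD}(\tilde\tau^*,\tilde\mu^*)=\frac{|\log\alpha|}{q}+O(1),
$$

*and this delay exceeds the optimal one by at most a constant.*

*Proof:* See Appendix E.

## IV. Conclusion

We have derived the first order optimality of greedy sampling with a posterior threshold from Bayes' rule, Jensen's inequality, Wald's identity and a comparison of sample counts. The argument needs only a finite divergence and gives explicit bounds at each false alarm level. With a second moment, the loss of the scheme is bounded. Determining the constant term of the optimal delay, and finding a simple scheme that attains it, are left for future work.

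## Appendix A: Proof of Lemma 1

Run an admissible observer and a greedy observer on the same arrivals, with arbitrary initial stocks. Mark the quantities of the greedy observer by tildes. We claim that

$$
\Delta_k=M_k-\tilde M_k+(N_k-\tilde N_k)^+
$$

is nonincreasing. Put $u=\mu_k-\tilde\mu_k^*$ and $v=N_{k-1}-\tilde N_{k-1}$. If $u=1$, the first observer had a right to spend and the greedy one had none, so $v\ge1$. Thus $u\le v^+$ in all cases. Capping two numbers at $C$ cannot increase the positive part of their difference, so $(N_k-\tilde N_k)^+\le(v-u)^+$. Therefore

$$
\Delta_k-\Delta_{k-1}\le u+(v-u)^+-v^+=\max\{u,v\}-v^+\le0 .
$$

It follows that $M_n\le\tilde M_n+C$ on every path.

A greedy observer whose initial stock is drawn independently from $\tilde w$ takes $\tilde pn$ samples on average in $n$ slots. She can play either role in the comparison. Writing $m_n(i)$ for the mean number of greedy samples in $n$ slots from stock $i$, we obtain

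$$
\mathbb E[M_n]\le\tilde pn+C\quad\text{for all }\mu\in\mathcal U,\qquad |m_n(i)-\tilde pn|\le C\quad\text{for all }i. \tag{8}
$$

Now suppose that $\tau\le n$. Consider the admissible strategy that follows $\mu$ through slot $\tau$ and is greedy afterwards. The arrivals after slot $j$ are independent of $\mathcal F_j$, so its mean number of samples in $n$ slots is

$$
\mathbb E[M_\tau]+\mathbb E[m_{n-\tau}(N_\tau)].
$$

By (8), this sum is at most $\tilde pn+C$, and it is at least $\tilde pn-C$ if $\mu=\tilde\mu^*$. Again by (8), its second term is within $C$ of $\tilde p\,(n-\mathbb E[\tau])$. Subtracting proves both claims for bounded $\tau$. For general $\tau$, apply them to $\min\{\tau,n\}$ and use monotone convergence. ∎

## Appendix B: Proof of Lemma 2

Each $\mu_k$ is determined by the earlier history and $\nu_k$. Hence, given $\Lambda=\lambda$, a history $(\nu_1,Z_1,\ldots,\nu_n,Z_n)$ compatible with $\mu$ has likelihood

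$$
\prod_{k=1}^n p_{\nu_k}\prod_{k\le n:\ \mu_k=1}f_0(Z_k)\;\exp\Big(\sum_{k=\lambda}^n l(Z_k)\Big).
$$

Only the last factor depends on $\lambda$. So $P(\Lambda=\lambda\mid\mathcal F_n)=c_na_\lambda e^{S_n^\lambda}$ for some $c_n$ that does not depend on $\lambda$. Summing over $\lambda>n$, where $S_n^\lambda=nd$, gives $1-\pi_n=c_n(1-\pi)$. This proves (4).

The event $A_k=\{\Lambda\le k\le\tau,\ \mu_k=1\}$ is determined by $\Lambda$, $\nu_1,\ldots,\nu_k$ and $X_1,\ldots,X_{k-1}$. Given these variables, $X_k$ has density $f_1$ on $A_k$. Thus

$$
\mathbb E[\mathbf 1_{A_k}g(X_k)]=P(A_k)\int f_1g,
$$

and likewise for $|g|$. Since $\sum_kP(A_k)=\mathbb E[\hat M_\tau]\le\mathbb E[\tau]<\infty$, we may sum over $k$ to get (5). ∎

## Appendix C: Proof of Theorem 1

By (2), we may assume that $\mathbb E[\tau]<\infty$. By (4),

$$
\mathbb E[e^{-S_n}\mid\mathcal F_n]=\frac{1-\pi_n}{1-\pi}\sum_{\lambda:\ S_n^\lambda>-\infty}a_\lambda\le\frac{1-\pi_n}{1-\pi}.
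$$

Multiply by $\mathbf 1_{\{\tau=n\}}$, take expectations and sum over $n$. This gives

$$
\mathbb E[e^{-S_\tau}]\le\frac{\mathrm{PFA}(\tau,\mu)}{1-\pi}\le e^{-b}.
$$

Jensen's inequality, followed by (5), (3) and Lemma 1, yields

$$
b\le\mathbb E[S_\tau]=d\,\mathbb E[\tau]+D\,\mathbb E[\hat M_\tau]\le q\,\mathbb E[\tau]+2CD .
$$

The theorem now follows from (2). ∎

## Appendix D: Proof of Theorem 2

For $n<\tilde\tau^*$ we have $1-\pi_n>\alpha$. The left side of (4) is at most one for every $\lambda$, so taking $\lambda=\Lambda$ gives

$$
S_n\le b+\log(1/a_\Lambda)\qquad\text{for }n<\tilde\tau^*. \tag{9}
$$

Fix $m\ge1$ and let $\sigma=\min\{\tilde\tau^*,m\}$. Since $\pi<1-\alpha$, we have $\sigma\ge1$. Applying (9) at $n=\sigma-1$,

$$
\sigma d+\sum_{k=\Lambda}^{\sigma}\min\{l(Z_k),K\}\le S_{\sigma-1}+d+K\le b+\log(1/a_\Lambda)+d+K .
$$

Take expectations, and use (5), (3) and the greedy case of Lemma 1:

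$$
d\,\mathbb E[\sigma]+D_K\big(\tilde p\,\mathbb E[\sigma]-2C-1/\rho\big)\le b+H+d+K .
$$

Since $D_K\le D$, letting $m\to\infty$ proves (6). In particular $\tilde\tau^*$ is almost surely finite, and $\mathrm{PFA}=\mathbb E[1-\pi_{\tilde\tau^*}]\le\alpha$.

Finally, divide (6) by $|\log\alpha|$, let $\alpha\to0$, and then let $K\to\infty$. We obtain

$$
\limsup_{\alpha\to0}\frac{\mathrm{ADD}(\tilde\tau^*,\tilde\mu^*)}{|\log\alpha|}\le\frac1q .
$$

Together with Theorem 1, this proves (7) and the asymptotic optimality. ∎

## Appendix E: Proof of Theorem 3

We bound the overshoot through the mean time spent near the threshold, as is customary in renewal theory. Write $\tau=\tilde\tau^*$ and $Y_n=\log((1-\pi_n)/\alpha)$. Then $Y_0=b$, and $\tau$ is the first $n$ with $Y_n\le0$. Summing (4) over $\lambda$ gives

$$
e^{b-Y_n}=\sum_{\lambda\ge0}a_\lambda e^{S_n^\lambda}. \tag{10}
$$

By (4), the conditional law of $(\Lambda-n)^+$ given $\mathcal F_n$ is (1) with $\pi_n$ in place of $\pi$. The scheme after time $n$ is therefore a copy of the scheme started from $(\pi_n,N_n)$. Fix one $K$ allowed in (6), and recall that $H$ is bounded uniformly in $\pi$. Then (6) provides a constant $c$, independent of $\alpha$ and $n$, such that

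$$
\mathbb E[\tau-n\mid\mathcal F_n]\le c\,(1+Y_n)\qquad\text{on }\{n<\tau\}.
$$

Applying this at the first $n$ with $Y_n\le x$ gives

$$
\sum_{n\ge0}P(n<\tau,\ Y_n\le x)\le c\,(1+x),\qquad x\ge0. \tag{11}
$$

From time $n$ to $n+1$, each term in (10) is multiplied by at most $e^{d+l^+(Z_{n+1})}$. Hence $Y_{n+1}\ge Y_n-d-l^+(Z_{n+1})$, and

$$
-Y_\tau\le d+\sum_{n<\tau}\big(l^+(Z_{n+1})-Y_n\big)^+ .
$$

For $x\ge0$, let $G(x)=\int_{\{l>x\}}f_1$. Given $\mathcal F_n$, the density of $X_{n+1}$ is a mixture of $f_0$ and $f_1$, and $f_0\le f_1$ on $\{l>x\}$. So $P(l(Z_{n+1})>x\mid\mathcal F_n)\le G(x)$. Integrating this tail bound and using (11),

$$
\mathbb E[-Y_\tau]\le d+\int_0^\infty G(x)\sum_{n\ge0}P(n<\tau,\ Y_n\le x)\,dx\le d+c\int_0^\infty(1+x)G(x)\,dx\triangleq B .
$$

The constant $B$ is finite by the moment assumption, and does not depend on $\alpha$.

Keeping only the term $\lambda=\Lambda$ in (10) gives $S_\tau\le b-Y_\tau+\log(1/a_\Lambda)$. By Theorem 2, $\mathbb E[\tau]<\infty$. Hence (5), (3) and Lemma 1 yield

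$$
q\,\mathbb E[\tau]-(2C+1/\rho)D\le\mathbb E[S_\tau]\le b+B+H .
$$

Combining this with (2) and Theorem 1 completes the proof. ∎

## References

[1] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, no. 1, pp. 22–46, 1963.

[2] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.*, vol. 49, no. 3, pp. 458–497, 2005.

[3] J. Geng, E. Bayraktar, and L. Lai, "Bayesian quickest change-point detection with sampling right constraints," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014. arXiv:1309.5396.

[4] J. Geng and L. Lai, "Non-Bayesian quickest detection with stochastic sample right constraints," arXiv:1302.3834, 2013.

[5] A. Wald, *Sequential Analysis*. New York: Wiley, 1947.

[6] Y.-F. Lo and M. R. Bloch, "Covert Bayesian quickest change detection," arXiv:2605.16140, 2026.

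[7] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection with on-off observation control," *Sequential Anal.*, vol. 31, 2012. arXiv:1105.1361.

[8] Y. Song and G. Fellouris, "Change acceleration and detection," arXiv:1710.00915, 2017.

[9] S. Dey, "Asymptotic performance analysis of non-Bayesian quickest change detection with an energy harvesting sensor," arXiv:2001.04752, 2020.

[10] A. Naha and S. Dey, "Bayesian quickest change-point detection with an energy harvesting sensor and asymptotic analysis," *IEEE Trans. Signal Process.*, 2024.

[11] P. Erdős, "On a theorem of Hsu and Robbins," *Ann. Math. Statist.*, vol. 20, no. 2, pp. 286–291, 1949.
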